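# Nested (1 − 1/e − ε)-Approximations for Monotone Submodular Maximization over a Matroid, with Constantly Many Revocations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that maximizes a monotone submodular function over a matroid at all solution sizes at once. The question comes from entropy rate superpixel segmentation. There, the greedy algorithm builds a hierarchy with a guarantee of 1/2 at every level, while the algorithms that reach the optimal factor 1 − 1/e treat one level at a time. For every fixed ε > 0, our algorithm runs in expected polynomial time and returns one independent set of each size. On every run, each set is within 1 − 1/e − ε of the optimum for its size. The sets are nested except for a total of c(ε) deletions, however large the instance. They are exactly nested at all sizes whose optimum is at least c(ε) times the largest value of a single element. The factor 1 − 1/e is optimal for polynomially many queries. The deletions cannot be avoided altogether, since on a four-element instance no exactly nested solution beats (√5 − 1)/2 ≈ 0.618. The exponent of the running time depends on ε, and the result is theoretical.

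## 1. Introduction

Many clustering and summarization methods are run before the size of the desired output is known. In superpixel segmentation, for example, a user may refine or coarsen the result interactively, and a recognition system may use several resolutions together. Such applications call for a hierarchy with the following properties:

- Each level should be as good as a solution computed for that level alone.
- A choice made at one level should be kept at the next.
- One hierarchy should serve all levels. A guarantee that holds only on average over random hierarchies does not provide this.

Liu, Tuzel, Ramalingam and Chellappa [16] formulate superpixel segmentation as monotone submodular maximization over a matroid, with one matroid for each number of superpixels. These matroids are truncations of one graphic matroid. A single greedy run therefore yields a hierarchy that is a 1/2-approximation at every level. For a single level, the best achievable factor in general is $1-1/\mathrm e$.

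In this paper we ask whether the hierarchy must pay for this gap. We show that it need not, for any matroid and any monotone submodular function, provided a constant number of choices may be revoked. No revocation occurs once the optimum is large compared with a single element.

### 1.1. Related Work

Under a cardinality constraint, every greedy prefix is a $(1-1/\mathrm e)$-approximation [19]. Doing better requires exponentially many queries [18], and it is NP-hard for coverage functions [8]. Under a matroid constraint, the greedy algorithm achieves only 1/2 [10]. Continuous greedy [5], non-oblivious local search [9] and a recent swap process [12] reach $1-1/\mathrm e-\varepsilon$. These three methods optimize for one fixed rank. We know of no published guarantee above 1/2 that holds for all truncations of a general matroid together.

Nested solutions have been studied as *robust* or *incremental* solutions. Hassin and Rubinstein [15] obtain $1/\sqrt2$ for weighted matchings, and Fujita, Kobayashi and Makino [11] extend this to matroid intersection. Matuschke, Skutella and Soto [17] obtain $1/\ln 4$ in expectation. These results concern linear objectives. Bernstein et al. [2] develop a general incremental framework. Bienkowski et al. [3] beat the greedy ratio for submodular functions under a cardinality constraint alone, using exact optima that cannot be computed efficiently in general.

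Our proof borrows several tools. The rule for the probability of a swap follows Ganz Rozenman et al. [12]. The extension $F$ below is used by Dughmi, Roughgarden and Yan [7]. The alternation between solving and adding a violated submodular inequality is in the spirit of Buchbinder, Naor and Wajc [4]. We also use shifted windows as in Baker [1], the perceptron argument, and swap rounding [6].

### 1.2. Contribution

All results concern a monotone submodular function, a matroid and a fixed $\varepsilon>0$.

- We compute one sequence of solutions that achieves $1-1/\mathrm e-\varepsilon$ at every size. It has $c(\varepsilon)$ deletions in total, and it is exactly nested wherever the optimum is at least $c(\varepsilon)$ times the best singleton value (Theorem 2).
- Without deletions, one ordering achieves $1/2-\varepsilon$ at every size, and $1-1/\mathrm e-\varepsilon$ at all sizes meeting a threshold of the same form (Corollary 1).
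- We show that exact nesting at every size cannot beat $0.618\ldots$, even with unlimited computation (Theorem 1).

Section 2 collects background, and Section 3 states the results. Section 4 describes the algorithm. Section 5 applies it to superpixels, and Section 6 concludes. The appendices contain the main proofs.

## 2. Preliminaries

**Objective:** The function $f:2^E\to\mathbb R_+$ is monotone and submodular, with $f(\emptyset)=0$ and $|E|=n$. We write $f(e\mid A)=f(A+e)-f(A)$ and $\Delta=\max_e f(\{e\})$, and we assume $\Delta>0$. Put $\alpha=1-1/\mathrm e$. Running time counts value queries, independence queries and operations on real numbers.

**Matroid:** The matroid $M$ on $E$ has rank $r$ and no loops. Its truncation $M_k$ keeps the independent sets of size at most $k$. We write $P_k$ for the polytope of $M_k$ and $\mathrm{OPT}_k$ for the maximum of $f$ over $M_k$. Thus $\Delta\le \mathrm{OPT}_k\le k\Delta$. Euclidean projection onto a base polytope takes polynomial time [14]. So does writing one of its points as a convex combination of at most $n+1$ bases [20].

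**Block exchange:** Let $B$ and $O$ be bases of a matroid, and let $B=\bigcup_i B_i$ be a partition. Greene and Magnanti [13] show that there is a partition $O=\bigcup_i O_i$ such that every $(B\setminus B_i)\cup O_i$ is a base. Counting elements gives $|O_i|=|B_i|$. The matroid partition algorithm finds such a partition in polynomial time [20].

**Swap rounding:** Given a point $x$ of a matroid polytope, swap rounding returns an independent set $R$ with the following properties [6, Corollary 1.2 and Theorem 1.4].

1. If $A$ is a fixed set, $\mu\ge x(A)$ and $0\le s\le1$, then $\Pr[|R\cap A|\ge(1+s)\mu]\le\exp(-\mu s^2/3)$.
2. Let $h$ be monotone and submodular with marginals in $[0,1]$. Let $\mu$ be its mean on a set containing each $e$ independently with probability $x_e$. Then $\mathbb E h(R)\ge\mu$, and $\Pr[h(R)\le(1-s)\mu]\le\exp(-\mu s^2/8)$ for $s>0$.

**Continuous extension:** For $z\in\mathbb R_+^E$, let $F(z)=\mathbb E f(Z)$, where $Z$ contains each $e$ independently with probability $1-\exp(-z_e)$. Then $\partial_eF(z)=\mathbb E f(e\mid Z)$. This derivative lies in $[0,\Delta]$ and is nonincreasing in $z$. Hence, for $d\ge0$ and $s\ge1$,
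$$\nabla F(z+d)\cdot d\le F(z+d)-F(z)\le F(d),\qquad F(sz)\le sF(z).\tag{1}$$
Since $1-\exp(-x_e)\le x_e$, swap rounding shows that
$$F(x)\le \mathrm{OPT}_k\quad\text{for all }x\in P_k.\tag{2}$$
We also define $\varphi(z,y)=F(z)+\nabla F(z)\cdot y$.

## 3. Problem Formulation

### 3.1. Exact Hierarchies

An exact hierarchy is an *ordered base* $S=(s_1,\dots,s_r)$. Its solution of size $k$ is the prefix $S_k=\{s_1,\dots,s_k\}$. We compare $f(S_k)$ with $\mathrm{OPT}_k$, although the optimal sets of different sizes need not be nested. This comparison has a limit that is unrelated to computation.

**Theorem 1.** *There are a graphic matroid with four edges and a weighted coverage function for which every ordered base has a prefix with $f(S_k)\le\frac{\sqrt5-1}{2}\mathrm{OPT}_k$.*

The best single edge blocks an edge that a larger solution needs. Appendix A gives the example. Note that $(\sqrt5-1)/2<\alpha$.

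### 3.2. Hierarchies with Revocations

Our main result shows that a constant number of elements accounts for the entire obstruction.

**Theorem 2.** *For every fixed $\varepsilon>0$ there are a constant $c=c(\varepsilon)$ and a randomized algorithm with expected polynomial running time that does the following. It returns an ordered base $S$ and independent sets $T_1,\dots,T_r$ with $|T_k|=k$. On every run:*

*(a) $f(T_k)\ge(1-1/\mathrm e-\varepsilon)\mathrm{OPT}_k$ for every $k$;*

*(b) $|T_k\setminus S_k|\le c$ for every $k$, and $T_k=S_k$ whenever $\mathrm{OPT}_k\ge c\Delta$;*

*(c) $\sum_{k<r}|T_k\setminus T_{k+1}|\le c$.*

The factor in (a) is optimal even for a single $k$ [18]. By Theorem 1, the sum in (c) cannot be made zero for small $\varepsilon$. If revocations are forbidden, we can keep the greedy guarantee up to $\varepsilon$ and still obtain the optimal factor at the larger sizes.

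**Corollary 1.** *For every fixed $\varepsilon>0$ there is a constant $c'$ for which the following holds. In expected polynomial time one can find an ordered base with $f(S_k)\ge(1/2-\varepsilon)\mathrm{OPT}_k$ for every $k$, and with $f(S_k)\ge(1-1/\mathrm e-\varepsilon)\mathrm{OPT}_k$ whenever $\mathrm{OPT}_k\ge c'\Delta$.*

Appendix E proves both statements from the results of the next section.

## 4. Optimization

We construct polynomially many fractional hierarchies, show that one of them is good at all sizes, and round it. From now on $1/\varepsilon$ is an integer of at least 100. We obtain the factor $\alpha-16\varepsilon$, which suffices after rescaling $\varepsilon$.

### 4.1. Levels and Directions

For every $k$, the algorithm maintains a bound $U_k$ with
$$\mathrm{OPT}_k\le U_k\le2\,\mathrm{OPT}_k.\tag{3}$$
It also maintains a *direction* $y_k$ in the base polytope of $M_k$. The direction is stored as a distribution on at most $n+1$ bases of $M_k$.

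Put $k_1=1$, and let $k_{j+1}$ be the least $k>k_j$ with $U_k\ge(1+\varepsilon)U_{k_j}$. This defines *levels* $j=1,\dots,L$, with $L\le1+\log_{1+\varepsilon}(2r)$. Write $u_j=U_{k_j}$, $y^j=y_{k_j}$ and $k_{L+1}=r+1$. Then
$$u_1\ge\Delta,\qquad u_{j+1}\ge(1+\varepsilon)u_j,\qquad \mathrm{OPT}_k\le(1+\varepsilon)u_j\ \text{ for }k_j\le k<k_{j+1}.\tag{4}$$

### 4.2. Windows and Mixtures

We use the following constants, which depend only on $\varepsilon$:
$$G=\lceil\log_{1+\varepsilon}(1/\varepsilon)\rceil,\quad D=G/\varepsilon,\quad Q=D+G,\quad N=2D/\varepsilon,\quad \Gamma=(D+1)^{ND},\quad \delta=\frac{\varepsilon}{D\Gamma}.$$

**Windows:** For each integer $a$ with $1-D\le a\le L-1$, define the window $I_a=\{a+1,\dots,a+D\}\cap\{1,\dots,L\}$. Windows with different indices are treated as distinct, so each level lies in exactly $D$ windows.

A window $I$ has one phase of $N$ steps for each $j\in I$. A *history* $\omega$ assigns a symbol in $I\cup\{0\}$ to every step. A window has at most $\Gamma$ histories.

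**Exchange process:** Given $I$ and $\omega$, we maintain disjoint blocks whose union is independent. Initially there are no blocks. For each $j\in I$ in increasing order, do the following.

1. Extend the union of the blocks to an independent set of size $k_j$. The added elements form the block $B_j$.
2. Draw a base $O$ of $M_{k_j}$ from the distribution $y^j$, independently of earlier draws.
3. In each of the $N$ steps, compute a block exchange partition $O=\bigcup_iO_i$ for the current blocks. If the symbol of the step is $i$ with $0<i\le j$, replace $B_i$ by $O_i$.

Extensions and partitions are chosen by fixed deterministic rules. Block sizes never change. Listing the final blocks in order therefore gives an ordered independent set whose first $k_j$ elements form the blocks $B_i$ with $i\le j$, for each $j\in I$.

Let $v(I,\omega,i)$ be the expected indicator vector of the final block $B_i$. We compute it exactly by enumerating the at most $(n+1)^D$ possible draws.

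**Mixtures:** A *mixture* $q$ gives each window $I$ a distribution $q_I$ on its histories, with probabilities that are multiples of $1/\Gamma'$, where $\Gamma'=\Gamma(1/\varepsilon+4)$. It defines a random ordered base as follows.

Choose a residue modulo $Q$ uniformly, and visit the windows $I_a$ with $a$ in that class in increasing order. For each such window $I$, draw $\omega$ from $q_I$ and run the exchange process. Scan the resulting list, and append each new element that preserves independence. Stop the scan when the current size is $k_{\max I}$. After the last window, extend to a base.

Let $x^j(q)$ be the expected indicator vector of the first $k_j$ elements of this base.

**Test points:** A *test point* is a linear combination of the vectors $v(I,\omega,i)$ whose coefficients are multiples of $\varepsilon\delta$ in $[0,3]$. The directions are *stable* if
$$\varphi(z,y^j)\ge(1-3\varepsilon)u_j\quad\text{for every test point }z\text{ and every level }j.\tag{5}$$

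Since $L=O_\varepsilon(\log 2r)$, there are only polynomially many mixtures and test points.

**Theorem 3.** *If (3) holds and the directions are stable, some mixture $q$ satisfies $F(x^j(q))\ge(\alpha-10\varepsilon)u_j$ for every level $j$.*

The idea is to give the levels weights and to run the blocks on different clocks. A block that serves much weight is filled slowly, and a block that serves little weight is filled quickly. This yields the factor $\alpha$ for the weighted sum of the levels. We cannot average over different weightings, because $F$ is not concave. Instead, Brouwer's theorem supplies one weighting that is concentrated on the worst levels of its own outcome. The windows make it possible to find that outcome by enumeration. Appendix B gives the proof.

### 4.3. Finding the Directions

The test points depend on the directions, so we correct the directions until no test fails.

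**Theorem 4.** *A polynomial-time procedure computes bounds and directions such that (3) always holds, and the directions are stable with probability at least $9/10$.*

A failed test either moves a direction toward an optimal set or contributes to a proof that its bound can be lowered. See Appendix C.

### 4.4. Rounding

Take an explicit distribution on ordered bases. Let $x^j$ be the expected indicator of the first $k_j$ elements, and put $x^0=0$. Replace each element $e$ by parallel copies $(e,j)$, and give $(e,j)$ mass $(1-\varepsilon)(x^j_e-x^{j-1}_e)$. This vector lies in the polytope of the enlarged matroid. Apply swap rounding, list the chosen elements by increasing label, and extend the list to an ordered base $S$.

**Theorem 5.** *There are constants $c_1,c_2$, depending only on $\varepsilon$, with the following property. Suppose that (3) holds and $F(x^j)\ge(\alpha-11\varepsilon)u_j$ for all $j$. With probability at least $7/10$, every level $j$ has an independent set $T^j$ of size $k_j$ such that*
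$$f(T^j)\ge(\alpha-15\varepsilon)u_j,\qquad |T^j\setminus S_{k_j}|\le c_2,\qquad T^j=S_{k_j}\ \text{ if }u_j\ge c_1\Delta.\tag{6}$$

At high levels, the value of the prefix is concentrated. At low levels, a bounded amount of mass causes almost all of the fluctuation, and it can be rounded again. Appendix D gives the proof, and Algorithm 1 assembles the parts.

> **Data:** $M$, $f$, $\varepsilon$
> **Result:** an ordered base $S$ and sets $T^j$ satisfying (6)
>
> **repeat**
> 1. Compute bounds and directions by Theorem 4.
> 2. **for** each mixture $q$:
>    - Draw $\lceil n^2\varepsilon^{-2}\ln(20n^2)\rceil$ ordered bases from $q$.
>    - Round their empirical distribution to an ordered base $S$.
>    - For each $j$, search all exchanges of at most $c_2$ elements of $S_{k_j}$ for a set $T^j$ satisfying (6).
>    - If every search succeeds, **return**.

**Algorithm 1:** The output is checked against valid upper bounds, so randomness affects only the running time and not the guarantee.

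## 5. Application to Superpixels

Let $(V,E)$ be a connected weighted graph. Let $\mathcal H$ and $\mathcal B$ be the entropy rate and balancing function of [16], and fix a weight $\lambda\ge0$. Define
$$f(A)=\mathcal H(A)+\lambda\mathcal B(A)-\mathcal H(\emptyset)-\lambda\mathcal B(\emptyset).$$
This function is monotone and submodular [16, Theorems 1 and 2]. A segmentation into $K$ superpixels is represented by a forest with $|V|-K$ edges.

**Corollary 2.** *Fix $\varepsilon>0$ and let $c$ be the constant of Theorem 2. In expected polynomial time one can compute a forest for every $K$ that is within $1-1/\mathrm e-\varepsilon$ of the best forest with $K$ components. As $K$ decreases from $|V|$ to 1, at most $c$ edges are deleted in total.*

*Suppose also that, for some $\gamma>0$, the graph has a matching of at least $c/\gamma$ edges, each of value at least $\gamma\Delta$. Then the segmentations with $K\le|V|-c/\gamma$ form an exact hierarchy.*

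*Proof.* Apply Theorem 2 to the graphic matroid. The function $\mathcal H$ is a sum over vertices and $\mathcal B$ is a sum over components, so $f$ is additive on matchings. Hence $\mathrm{OPT}_k\ge c\Delta$ for $k\ge c/\gamma$, and part (b) applies. ∎

The corollary concerns one value of $\lambda$, whereas the experiments in [16] rescale $\lambda$ with $K$. It bounds the objective and makes no claim about benchmark accuracy. We report no experiments, since the enumeration in Algorithm 1 is far too large to run.

## 6. Conclusion

For monotone submodular maximization over a matroid, one sequence of solutions achieves $1-1/\mathrm e-\varepsilon$ at every size, with a number of revocations that depends only on $\varepsilon$. Two questions remain open. The best factor for exact nesting at *every* size lies between $1/2$ and $(\sqrt5-1)/2$, and we have not determined it. It would also be useful to replace the enumeration by a practical search for the clocks.

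## A. Proof of Theorem 1

*Proof.* Put $g=(\sqrt5-1)/2$, so that $g(1+g)=1$. Take a path with edges $a,d_1,d_2$, and add an edge $b$ parallel to $a$. There are three points, of weights $1/2$, $1/2$ and $g$. Edge $d_i$ covers point $i$, edge $a$ covers the first two points, and edge $b$ covers the third.

We have $\mathrm{OPT}_1=1$ and $\mathrm{OPT}_3=1+g$. If $s_1\ne a$, then $f(S_1)\le g$. If $s_1=a$, then $S_3=\{a,d_1,d_2\}$ and $f(S_3)=1=g\,\mathrm{OPT}_3$. ∎

## B. Proof of Theorem 3

The proof has three parts. We bound a weighted sum of the levels, choose the weights, and then pass to a mixture.

### B.1. Proof of the weighted bound

Fix positive weights $\theta_1,\dots,\theta_L$, and put $\Theta_i=\sum_{j\ge i}\theta_j$. Number the steps $t=1,\dots,NL$, with $N$ consecutive steps in each phase $j$. All windows use this common numbering.

**Clocks.** A step $t$ of phase $j$ has length $\ell_t=\alpha\theta_j/N$. Put $\rho_0=\alpha\Theta_1$ and $\rho_t=\rho_{t-1}-\ell_t$. During phase $j$, the value $\rho$ falls from $\alpha\Theta_j$ to $\alpha\Theta_{j+1}$, where $\Theta_{L+1}=0$. For a step $t$ of phase $j$ and for $i\le j$, define
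$$\xi_{t,i}=\frac{\ell_t}{\Theta_i-\rho_{t-1}},\qquad \sigma_i(t)=\varepsilon+\sum_{s\le t}\xi_{s,i}.$$
The sum starts at the first step of phase $i$.

The denominator is at least $\Theta_i/\mathrm e$, so $\xi_{t,i}\le(\mathrm e-1)/N<2/N\le\varepsilon$. Moreover, $\Theta_i-\rho_t=(1+\xi_{t,i})(\Theta_i-\rho_{t-1})$. From the start of phase $i$ to the end, $\Theta_i-\rho$ grows from $\Theta_i/\mathrm e$ to $\Theta_i$. Thus $\sum_t\ln(1+\xi_{t,i})=1$. Using $\xi\le(1+\xi)\ln(1+\xi)$, we get
$$\sigma_i(t)\le1+2\varepsilon.\tag{7}$$

**Random histories.** In a window $I$, choose the symbols independently of each other and of the draws of $O$. At step $t$ of phase $j\in I$, choose each $i\in I$ with $i\le j$ with probability $\xi_{t,i}/\sigma_i(t)$, and otherwise choose 0. These probabilities sum to at most $2D/(N\varepsilon)=1$. Let $\pi_I$ be the resulting distribution on histories.

Let $w_i^I(t)$ be $\sigma_i(t)$ times the expected indicator of $B_i$ after step $t$. When the block is created, $w_i^I$ is $\varepsilon$ times its expected indicator. After the last phase of $I$, we keep $w_i^I$ constant. The block is retained at step $t$ with probability $\sigma_i(t-1)/\sigma_i(t)$. Therefore, during the phases of $I$,
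$$w_i^I(t)=w_i^I(t-1)+\xi_{t,i}\,\mathbb E\mathbf 1_{O_i}.\tag{8}$$

From phase $i$ onward, define
$$z_i(t)=\frac1D\sum_{I\ni i}w_i^I(t)+\delta\sum_{I\ni i}\sum_\omega v(I,\omega,i),\qquad z_{\le m}=\sum_{i\le m}z_i.$$
By (8), step $t$ of phase $j$ increases $z_i$ by $\xi_{t,i}p_{t,i}$ for a vector $p_{t,i}\ge0$. Level $j$ lies in $D$ windows, and in each of them the sets $O_i$ partition $O$. Hence
$$\sum_{i\le j}p_{t,i}=y^j.\tag{9}$$

**Use of stability.** Changing all symbols after step $t$ to 0 freezes the existing blocks. So $w_i^I(t)/\sigma_i(t)$ is a convex combination of the vectors $v(I,\omega,i)$ during the phases of $I$, and the same representation persists afterward.

It follows from (7) that, in phase $j$, the vector $z=z_{\le j}(t)$ is a combination of the $v(I,\omega,i)$ with $i\le j$, with coefficients in $[\delta,2]$. Rounding them up to multiples of $\varepsilon\delta$ gives a test point $z'$ with $z\le z'\le(1+\varepsilon)z$. We have $F(z')\le(1+\varepsilon)F(z)$ and $\nabla F(z')\le\nabla F(z)$. By (5),
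$$\varphi(z_{\le j}(t),y^j)\ge(1-4\varepsilon)u_j.\tag{10}$$

**Potential.** In phase $j$, let
$$\Psi=\sum_{m<j}\theta_mF(z_{\le m})+(\Theta_j-\rho)F(z_{\le j}).$$
All coefficients are positive. Passing from phase $j-1$ to phase $j$ adds $(\Theta_j-\rho)\big(F(z_{\le j})-F(z_{\le j-1})\big)$, which is nonnegative.

Consider step $t$ of phase $j$, and put $\nabla=\nabla F(z_{\le j}(t))$. First update the vectors while holding $\rho=\rho_{t-1}$. By (1) and the monotonicity of the gradient, each $F(z_{\le m})$ with $m\le j$ increases by at least $\sum_{i\le m}\xi_{t,i}\nabla\cdot p_{t,i}$. By (9), $\Psi$ therefore increases by at least
$$\sum_{i\le j}(\Theta_i-\rho_{t-1})\,\xi_{t,i}\,\nabla\cdot p_{t,i}=\ell_t\,\nabla\cdot y^j.$$
Now lower $\rho$ to $\rho_t$. This adds $\ell_tF(z_{\le j}(t))$. By (10), the whole step adds at least $\ell_t(1-4\varepsilon)u_j$.

Write $z^j(\theta)=z_{\le j}(NL)$. The potential starts nonnegative and ends at $\sum_j\theta_jF(z^j(\theta))$. Thus
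$$\sum_j\theta_jF(z^j(\theta))\ge\alpha(1-4\varepsilon)\sum_j\theta_ju_j.\tag{11}$$

### B.2. Proof of the bound at every level

The vectors $v(I,\omega,i)$ do not depend on $\theta$, and the clocks and probabilities are continuous in $\theta$. So $z^j(\theta)$ is continuous for positive $\theta$.

For a positive probability vector $\mu$, set $\theta_j=\mu_j/u_j$ and $\chi_j(\mu)=F(z^j(\theta))/u_j$. Note that $0\le\chi_j\le n$. With $\beta=\varepsilon^{-1}\ln(2L)$, consider the map
$$\mu\longmapsto\left(\frac{\exp(-\beta\chi_j(\mu))}{\sum_i\exp(-\beta\chi_i(\mu))}\right)_{j=1}^L.$$
It is continuous and preserves the compact convex set of probability vectors whose entries are all at least $\exp(-\beta n)/L$. By Brouwer's theorem it has a fixed point $\mu$.

At this point, $\chi_j-\min_i\chi_i\le\beta^{-1}\ln(1/\mu_j)$. Averaging gives
$$\sum_j\mu_j\chi_j\le\min_i\chi_i+\beta^{-1}\ln L\le\min_i\chi_i+\varepsilon.$$
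By (11), the left side is at least $\alpha(1-4\varepsilon)$. For these weights, therefore,
$$F(z^j)\ge(\alpha-4\varepsilon)u_j\quad\text{for every }j.\tag{12}$$

### B.3. Proof that a mixture attains the bound

Keep the weights from B.2. By (7), the coefficient of $v(I,\omega,i)$ in the final $z_i$ is at most $b_I(\omega)/D$, where
$$b_I(\omega)=(1+2\varepsilon)\pi_I(\omega)+\varepsilon/\Gamma.$$
For each window, the integers $\lceil\Gamma b_I(\omega)/\varepsilon\rceil$ sum to at most $\Gamma(1+2\varepsilon)/\varepsilon+2\Gamma=\Gamma'$. Increase one of them until the sum is $\Gamma'$, and divide by $\Gamma'$. This gives a mixture $q$ with $b_I\le(1+4\varepsilon)q_I$. Since $Q=(1+\varepsilon)D$,
$$z^j\le(1+6\varepsilon)\bar z^j,\qquad \bar z^j=\frac1Q\sum_I\sum_\omega q_I(\omega)\sum_{i\in I,\ i\le j}v(I,\omega,i).\tag{13}$$

Now generate an ordered base from $q$, and fix $j$. Consider a visited window $I=I_a$ with $\min I\le j$, and put $j'=\min(j,\max I)$. Before its scan, the current set has size $k_{a-G}$. Here we set $k_i=0$ for $i\le0$.

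The first $k_{j'}$ elements of the window's list are independent. By the time they have been scanned, or the scan has stopped, the current set has size at least $k_{j'}$. So $k_{j'}-k_{a-G}$ of them are appended within the first $k_{j'}$ positions. Call the other $k_{a-G}$ elements *omitted*. They form an independent set.

Index these windows by $m=0,1,\dots$, starting from the last one and moving backward. The $m$-th omitted set has size at most $k_{j-G-mQ}$. Let $d_m$ be its expected indicator, counting a missing window as the empty set. Elements appended from different windows are distinct, and each window is visited with probability $1/Q$. Hence
$$\bar z^j\le x^j(q)+\sum_md_m.$$
If $j-G-mQ\le0$, then $d_m=0$. Otherwise (2), (3) and (4) give $F(d_m)\le u_{j-G-mQ}\le\varepsilon^{m+1}u_j$. By (1),
$$F(\bar z^j)\le F(x^j(q))+2\varepsilon u_j.$$
Combining this with (12) and (13) yields
$$F(x^j(q))\ge\left(\frac{\alpha-4\varepsilon}{1+6\varepsilon}-2\varepsilon\right)u_j\ge(\alpha-10\varepsilon)u_j.\qquad∎$$

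## C. Proof of Theorem 4

*Proof.* Initially, let $U_k$ be twice the value of the first $k$ greedy elements, and choose the directions arbitrarily. Inequality (3) holds by [10], applied to $M_k$.

In each round, form the current levels and test points. For each test point $z$, draw polynomially many samples $Z$ as in the definition of $F(z)$. Let $\hat\varphi_z(y)$ be the sample average of
$$f(Z)+\sum_ey_ef(e\mid Z).$$
This is an affine function of $y$, and its gradient $g$ satisfies $\|g\|^2\le n\Delta^2$. By monotonicity and submodularity, $\hat\varphi_z(\mathbf 1_O)\ge f(O)$ for every set $O$, whatever the samples are.

Stop if $\hat\varphi_z(y^j)\ge(1-2\varepsilon)u_j$ for all $z$ and $j$. Otherwise choose a failing pair and put $k=k_j$. Replace $y_k$ by the projection of
$$y_k+\frac{\varepsilon U_k}{n\Delta^2}\,g$$
onto the base polytope of $M_k$. If $y_k$ has now been updated more than $2nr/\varepsilon^2$ times at the current value of $U_k$, multiply $U_k$ by $1-\varepsilon$.

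We check that (3) is preserved. Suppose $\mathrm{OPT}_k\ge(1-\varepsilon)U_k$, and let $o$ be the indicator of an optimal base of $M_k$. At each update, $g\cdot(o-y_k)\ge\varepsilon U_k$. Projection does not increase the distance to $o$, so $\|y_k-o\|^2$ falls by at least
$$\frac{\varepsilon^2U_k^2}{n\Delta^2}\ge\frac{\varepsilon^2}{n}.$$
This squared distance is never more than $2r$, so there are at most $2nr/\varepsilon^2$ such updates. Thus $U_k$ is lowered only when $\mathrm{OPT}_k<(1-\varepsilon)U_k$.

By (3), each bound is lowered at most $1/\varepsilon$ times. The number of rounds is therefore polynomial.

Each sampled quantity lies in $[0,2n\Delta]$. By Hoeffding's inequality and a union bound, polynomially many samples make all estimates in all rounds accurate to $\varepsilon\Delta$, with probability at least $9/10$. In that event, the stopping condition implies (5). ∎

## D. Proof of Theorem 5

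Let $R_j$ be the set of rounded elements with label at most $j$, and put $\tilde x^j=(1-\varepsilon)x^j$. By (1) and (2),
$$(\alpha-12\varepsilon)u_j\le F(\tilde x^j)\le\mathrm{OPT}_{k_j}\le u_j.\tag{14}$$

Choose $c_0$ so that $\sum_{k>c_0}\exp(-\varepsilon^2k/4)\le1/10$. By the first swap rounding bound, with probability at least $9/10$ every level with $k_j>c_0$ has $|R_j|\le k_j$. In that case $R_j\subseteq S_{k_j}$.

We need one consequence of the second bound. Fix a level $j$ and a set $E_0\subseteq E$. Let $b$ be the restriction of $\tilde x^j$ to $E_0$, and let $Z$ be the random set defining $F(b)$. Define
$$h(A)=\mathbb E f\big((A\setminus E_0)\cup Z\big).$$
This function is monotone and submodular. If its marginals are at most $\tau>0$, then
$$\Pr[h(R_j)\le F(\tilde x^j)-\varepsilon u_j]\le\exp\!\big(-\varepsilon^2u_j/(8\tau)\big).\tag{15}$$

To see this, view $(h-h(\emptyset))/\tau$ as a function of the copies with label at most $j$. Under independent sampling of the copies, each element $e$ appears with probability between $1-\exp(-\tilde x^j_e)$ and $\tilde x^j_e$. The corresponding mean of $h$ thus lies between $F(\tilde x^j)$ and $\mathrm{OPT}_{k_j}\le u_j$. The second swap rounding bound now gives (15).

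### D.1. Proof for the high levels

Choose $c_1>2c_0$ so that $\sum_{i\ge0}\exp(-\varepsilon^2c_1(1+\varepsilon)^i/8)\le1/10$. Call $j$ *high* if $u_j\ge c_1\Delta$. Since $u_j\le2k_j\Delta$, a high level has $k_j>c_0$.

Apply (15) with $E_0=\emptyset$ and $\tau=\Delta$. By (4) and (14), with probability at least $9/10$ all high levels have $f(R_j)\ge(\alpha-13\varepsilon)u_j$. When also $R_j\subseteq S_{k_j}$, we take $T^j=S_{k_j}$.

### D.2. Proof for the low levels

There are at most $J=1+\log_{1+\varepsilon}c_1$ other levels. Choose $0<\eta\le\varepsilon^2$ with $J\exp(-\varepsilon^2/(8\eta))\le1/10$. Put $c_2=\max(c_0,\lceil\exp(2/\eta)\rceil)$.

If $k_j\le c_0$, take $T^j$ to be an optimal base of $M_{k_j}$. It satisfies (6) by (14). Now fix a low level with $k_j>c_0$.

**Separating a bounded mass.** Order the elements as follows. Let $b_i$ be the restriction of $\tilde x^j$ to the first $i$ elements, and let $m_i$ be its total mass. The next element maximizes $\partial_eF(b_i)$ among the remaining elements. Call this maximum $\tau_i$, and put $\tau_n=0$.

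Since $1-\exp(-s)\ge s/2$ on $[0,1]$, we have $F(b_{i+1})-F(b_i)\ge(m_{i+1}-m_i)\tau_i/2$. Therefore
$$\sum_i(m_{i+1}-m_i)\tau_i\le2u_j.\tag{16}$$
We claim that some $i$ satisfies
$$m_i\le\exp(2/\eta),\qquad (m_i+1)\tau_i\le\eta u_j.\tag{17}$$
If not, then $\tau_n=0$ forces $m_n>\exp(2/\eta)$. Let $i^*$ be the first index with $m_{i^*}>\exp(2/\eta)$. The sum in (16) is then at least
$$\eta u_j\sum_{i<i^*}\frac{m_{i+1}-m_i}{m_i+1}\ge\eta u_j\ln(m_{i^*}+1)>2u_j,$$
a contradiction.

Fix $i$ satisfying (17), and let $E_0$ consist of the first $i$ elements. The marginals of $h$ are at most $\tau_i\le\eta u_j$. By (15) and the choice of $\eta$, with probability at least $9/10$ all the low levels under consideration satisfy
$$h(R_j)\ge F(\tilde x^j)-\varepsilon u_j.\tag{18}$$

**Rounding that mass again.** Fix an outcome with (18) and $R_j\subseteq S_{k_j}$. The vector $b_i$ lies in the polytope of the truncation to rank $\min(k_j,\lceil m_i\rceil)$. Apply swap rounding to it, obtaining a random independent set $X$. For every fixed set $A$,
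$$\mathbb E f(A\cup X)\ge\mathbb E f(A\cup Z)\ge h(A).\tag{19}$$

Augment $X$ with elements of $S_{k_j}$ to an independent set $T$ of size $k_j$. Put $Y=S_{k_j}\setminus T$. Then $|Y|=|T\setminus S_{k_j}|\le\lceil m_i\rceil\le c_2$.

Let $Y^*$ be the set of elements that belong to $Y$ with probability greater than $\varepsilon$. Then $|Y^*|\le(m_i+1)/\varepsilon$. Put $A=S_{k_j}\setminus Y^*$. By (17),
$$h(A)\ge h(R_j)-|Y^*|\tau_i\ge h(R_j)-\varepsilon u_j.\tag{20}$$

Order $A$ arbitrarily, and assign each element its marginal value given its predecessors. These values sum to $f(A)\le u_j$. By submodularity, $f(A)-f(A\setminus Y)$ is at most their sum over $A\cap Y$. Each element of $A$ lies in $Y$ with probability at most $\varepsilon$, so
$$\mathbb E[f(A)-f(A\setminus Y)]\le\varepsilon u_j.$$
Submodularity also gives
$$f(T)\ge f\big(X\cup(A\setminus Y)\big)\ge f(X\cup A)-\big(f(A)-f(A\setminus Y)\big).$$
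Together with (14), (18), (19) and (20), this yields $\mathbb E f(T)\ge(\alpha-15\varepsilon)u_j$. Some outcome of $T$ can therefore serve as $T^j$.

The three failure events have total probability at most $3/10$. ∎

## E. Proofs of Theorem 2 and Corollary 1

### E.1. Proof of Theorem 2

*Proof.* Each pass of Algorithm 1 takes polynomial time. With probability at least $9/10$ its directions are stable, and Theorem 3 then supplies a good mixture $q$.

By Hoeffding's inequality, with probability at least $9/10$ every empirical prefix frequency for this $q$ is within $\varepsilon/n$ of its mean. This changes $F$ by at most $\varepsilon\Delta\le\varepsilon u_j$, so Theorem 5 applies. Each pass thus succeeds with probability at least $1/2$.

Given the output, set $T_{k_j}=T^j$. For $k_j\le k<k_{j+1}-1$, obtain $T_{k+1}$ by augmenting $T_k$ with an element of $S_{k+1}$. This preserves $|T_k\setminus S_k|\le c_2$. If $T^j=S_{k_j}$, it also preserves $T_k=S_k$.

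For $k_j\le k<k_{j+1}$, inequalities (4) and (6) give $f(T_k)\ge(\alpha-16\varepsilon)\mathrm{OPT}_k$. This is (a) after rescaling $\varepsilon$. If $\mathrm{OPT}_k\ge(1+\varepsilon)c_1\Delta$, then level $j$ is high, which gives (b).

A deletion can occur only between a low level and the next level. There,
$$T_k\setminus T_{k+1}\subseteq(T_k\setminus S_k)\cup(S_{k+1}\setminus T_{k+1}),$$
which has at most $2c_2$ elements. The total is at most $2Jc_2$, proving (c). Take $c=\max\{2Jc_2,(1+\varepsilon)c_1\}$. ∎

### E.2. Proof of Corollary 1

*Proof.* Parts (a) and (b) of Theorem 2 imply
$$f(S_k)\ge(\alpha-\varepsilon)\mathrm{OPT}_k-c\Delta\quad\text{for every }k.\tag{21}$$

Start with the first $m=\lceil c/\varepsilon\rceil$ greedy elements, forming a set $A$. If $r\le m$, return the greedy ordering and take $c'>m$. Otherwise contract $A$, delete loops, and apply Theorem 2 to $f(\cdot\cup A)-f(A)$. If this function is zero, use any ordering. Append the resulting ordered base to $A$. Every remaining singleton has marginal value at most $f(A)/m$.

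For $k\le m$, the greedy bound applies. For $k>m$, insert the greedy elements one at a time into an optimal base of $M_k$, each time exchanging one element of that base. Each exchanged element was available at the corresponding greedy step. Their marginal values given $A$ therefore sum to at most $f(A)$. So the contracted problem at size $k-m$ has optimum at least $\mathrm{OPT}_k-2f(A)$. By (21),
$$f(S_k)\ge(1-\varepsilon)f(A)+(\alpha-\varepsilon)\max\{0,\mathrm{OPT}_k-2f(A)\}.$$
This is at least $(1-\varepsilon)\mathrm{OPT}_k/2$. It is also at least $(\alpha-\varepsilon)\mathrm{OPT}_k-f(A)$. Since $f(A)\le m\Delta$, the latter is at least $(\alpha-2\varepsilon)\mathrm{OPT}_k$ when $\mathrm{OPT}_k\ge m\Delta/\varepsilon$. This condition forces $k>m$. Take $c'=m/\varepsilon$ and rescale $\varepsilon$. ∎
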